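# Hypothesis Testing for Three-Factor Interaction in Sparse Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for testing whether an $n_1\times n_2\times n_3$ contingency table has no three-factor interaction. This is the only hierarchical model on three variables without a closed-form fit, and the minimax theory of independence and conditional independence does not cover it. Suppose that $n_1\ge n_2\ge n_3\ge2$ and that the cell probabilities have bounded dynamic range. We prove that
$$\Theta\Big(\frac{\sqrt{n_1n_2n_3}}{\epsilon^2}+\frac{(n_1^3n_2n_3)^{1/4}}{\epsilon}\Big)$$
observations are necessary and sufficient to detect separation $\epsilon$, for every shape and every sufficiently small $\epsilon$. An $n\times n\times n$ table can therefore be tested with $\Theta(n^{3/2}/\epsilon^2)$ observations, although the model has about $3n^2$ parameters. The test builds on the separation distance method of Makur and Singh for Thurstone models, with the fitted model replaced by a polynomial in the unknown table. We also show that the range assumption cannot be dropped: without it, the cubic table requires $n^{2-o(1)}$ observations.

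## 1. Introduction

Three categorical variables have *no three-factor interaction* when the odds ratios between any two of them do not depend on the third (Bartlett, 1935). This hypothesis includes the common odds ratio assumption of stratified epidemiological studies ($n\times2\times2$ tables) and the Rasch, or bipartite Bradley–Terry, model ($n\times n\times2$ tables). Given $N$ independent observations from cell probabilities $p$, the problem is to decide between
$$
\begin{aligned}
H_0&:\ p(i,j,k)=a(i,j)\,b(i,k)\,c(j,k)\ \text{ for some positive } a,b,c,\\
H_1&:\ p\text{ is far from every table of this form.}
\end{aligned}\tag{1}
$$

Classical tests compare the data with a maximum likelihood fit, which exists only if all observed two-way margins are positive. More generally, learning the table takes a sample at least proportional to the number of parameters. Large tables often fall well short of this. *Can (1) be tested with fewer observations than parameters, and exactly how many are needed?*

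Makur and Singh (2025) studied goodness of fit for generalized Thurstone models. Under a dynamic range assumption, they showed that the distance to their nonconvex model is comparable to the residual at the population likelihood fit. They then fitted the model on part of the data and estimated the squared residual without bias on the rest.

We apply this idea to (1) in the regime where the fit cannot be estimated. The main observation is that the likelihood equations need only be solved in a weak norm. One proportional fitting step from such a solution gives an accurate residual. This residual is a cubic polynomial in the unknown table, so its squared norm can still be estimated without bias.

### 1.1 Main Contributions

1. We approximate the separation distance by polynomial residuals (Theorem 3.1). Their coefficients come from pilot fits that need far less data than the full model (Theorem 3.3).
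2. We construct a test and bound its critical threshold for all shapes and sample sizes (Theorem 3.2).
3. We prove a lower bound that matches up to constants (Theorem 3.4). Table 1 lists special cases. For fixed $\epsilon$, the required sample size is at most of the order of the $3/4$ power of the number of parameters.
4. We show that cubic tables admit no such polynomial saving when the dynamic range is unrestricted (Theorem 3.5).

**Table 1.** Sample size needed to test (1).

| Shape | Order of parameter count | Sample size |
|---|---|---|
| $n\times n\times n$ | $n^2$ | $\Theta(n^{3/2}/\epsilon^2)$ |
| $n\times n\times 2$ | $n^2$ | $\Theta(n/\epsilon^2)$ |
| $n\times2\times2$ | $n$ | $\Theta(n^{1/2}/\epsilon^2+n^{3/4}/\epsilon)$ |
| $n\times n\times n$, unrestricted range | $n^2$ | at least $n^{2-o(1)}$ for $\epsilon=1/64$ |

### 1.2 Related Literature

Haberman (1977) and Koehler (1986) studied null distributions of the classical statistics in sparse tables, the latter for models with closed-form fits. Tests for a common odds ratio were given by Breslow and Day (1980) and, for sparse strata, by Liang and Self (1985). Diaconis and Sturmfels (1998) developed sampling methods for exact conditional tests. Fienberg and Rinaldo (2012) characterized the existence of the likelihood fit, and Vinciotti and Wit (2026) address fitting in very large tables. These works do not identify the smallest detectable separation. To our knowledge, the minimax rate for (1) has remained open.

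Minimax results are available for simpler three-way models. For independence, see Acharya et al. (2015) and Diakonikolas and Kane (2016). The closest work is Canonne et al. (2018), who showed that conditional independence on $[n]^3$ requires $\Theta(n^{7/4})$ observations at constant separation, with no range assumption. Our treatment of tables with many strata borrows their degree-four statistic and their device of matching three moments in each stratum. Their results do not apply to (1), whose null contains an additional unknown factor shared by all strata.

The upper bound draws on several other ideas. Proportional fitting is due to Deming and Stephan (1940), and products of pair margins appear in the approximation of Kirkwood (1935). Controlling triangle averages by a weak norm is familiar from Frieze and Kannan (1999) and Conlon et al. (2015). Conditioning on pairs to remove stratum effects goes back at least to Liang (1987).

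Our lower bounds use the second moment method (Ingster and Suslina, 2003; Paninski, 2008). The use of Eulerian orientations to depart from a Bradley–Terry model is taken from Seshadri and Ugander (2019) and Makur and Singh (2025). We pack such departures into a table with the degeneration of Strassen (1987).

## 2. Formal Model and Setup

### 2.1 Table Models

Let $n_1\ge n_2\ge n_3\ge2$ and $S=n_1n_2n_3$. Inner products, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ refer to uniform probability measures. We identify cell probabilities $p$ with the *table* $f=Sp$, which has average one.

For $A\subseteq\{1,2,3\}$, let $n_A=\prod_{l\in A}n_l$. The *margin* $h_A$ of a function $h$ is its average over the coordinates outside $A$. We abbreviate $\{1,2\}$ to $12$ and set $\mathcal P=\{12,13,23\}$.

**Definition 2.1 (No Three-Factor Interaction).** Let $V$ be the span of the functions that depend on at most two coordinates. The model $\mathcal L$ consists of the positive tables $f$ with $\log f\in V$.

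We use the analysis of variance decomposition. Every $h$ is an orthogonal sum of components indexed by the sets $A$. The $A$ component depends only on $x_A$, averages to zero in each of those coordinates, and is bounded by $2^{|A|}\max|h|$. The margin $h_A$ is the sum of the components indexed by subsets of $A$.

Let $\tau$ and $u^*$ be the $123$ and $23$ components of $\log f$. Thus $f\in\mathcal L$ exactly when $\tau=0$.

### 2.2 Assumption on Tables

**Assumption 2.2 (Dynamic Range).** For a known constant $\kappa>1$, the table satisfies $1/\kappa\le f\le\kappa$.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

### 2.3 Minimax Formulation

The *separation distance* is $\operatorname{sep}(f)=\inf_{g\in\mathcal L}\|f-g\|$. Among tables satisfying Assumption 2.2, let $\mathcal M_0$ contain those in $\mathcal L$, and let $\mathcal M_1(\epsilon)$ contain those with $\operatorname{sep}(f)\ge\epsilon$. For tests $\phi$ based on $N$ independent observations, the *minimax risk* and *critical threshold* are
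$$
\mathcal R(N,\epsilon)=\inf_\phi\Big\{\sup_{f\in\mathcal M_0}\mathbb P_f(\phi=1)+\sup_{f\in\mathcal M_1(\epsilon)}\mathbb P_f(\phi=0)\Big\},\qquad
\varepsilon_{\mathsf c}=\inf\{\epsilon:\mathcal R(N,\epsilon)\le\tfrac12\}.
$$
An empty supremum is zero. Our results are stated in terms of
$$r_N=\frac{\sqrt S}{N}\Big(1+\frac{n_1}{N}\Big).$$

## 3. Main Results

### 3.1 Separation Distance and Test Statistic

Call the shape *balanced* if $n_1\le n_2n_3$ and *stratified* otherwise. We use a different residual in each case.

**Balanced residual:** Let $\mathcal A$ be the set of triples $a=(a^{12},a^{13},a^{23})$, where $a^A$ is a function of $x_A$ with values in $[\kappa^{-4},\kappa^4]$. Put $D^{12}(a)=(a^{13}a^{23})_{12}$, and define $D^{13}$ and $D^{23}$ in the same way. The $A$ margin of $a^{12}a^{13}a^{23}$ is $a^AD^A(a)$, so the likelihood equations read $a^A=f_A/D^A(a)$.

For a function $\xi(i,j)$ of two coordinates, define the weak norm
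$$
\|\xi\|_*=\max\Big\{\sup_{|\chi|\le1}\big\|\operatorname{avg}_j\xi(\cdot,j)\chi(j)\big\|,\ \sup_{|\chi|\le1}\big\|\operatorname{avg}_i\xi(i,\cdot)\chi(i)\big\|\Big\}.
$$
The defect in the likelihood equations and the residual are
$$
\Delta(a;f)=\max_{A\in\mathcal P}\Big\|\frac{f_A}{D^A(a)}-a^A\Big\|_*,\qquad
R_a=f-\prod_{A\in\mathcal P}\frac{f_A}{D^A(a)}.
$$

**Stratified residual:** Let $\mathcal U$ be the set of functions $u(x_2,x_3)$ with zero row and column averages and $|u|\le4\log\kappa$. Then $u^*\in\mathcal U$. Define
$$R_u=\Psi(fe^{-u}),\qquad \Psi(h)=h\,h_1-h_{12}h_{13}.$$

**Theorem 3.1 (Separation Distance to $\mathcal L$).** Under Assumption 2.2, for every $a\in\mathcal A$ and $u\in\mathcal U$,
$$
\begin{aligned}
c\operatorname{sep}(f)&\le\|R_a\|\le C\big(\operatorname{sep}(f)+\Delta(a;f)\big),\\
c\operatorname{sep}(f)&\le\|R_u\|\le C\big(\operatorname{sep}(f)+\|u-u^*\|\big).
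\end{aligned}
$$

Appendix A.2 contains the proof. The theorem does not require $a^{12}a^{13}a^{23}$ to be close to $f$. The fine structure of the table enters $R_a$ through the true margins, which we never need to estimate entry by entry.

**Pilot fits:** A *batch* is a sample of $\mathrm{Poisson}(m)$ size. Its empirical table $\hat f$ is $S/m$ times its cell counts. In the balanced case, use one batch to choose
$$\hat a\in\arg\min_{a\in\mathcal A}\Delta(a;\hat f).$$

In the stratified case, split the observations in each stratum $\{x_1=i\}$ into disjoint consecutive pairs. If pair $s$ has remaining coordinates $(j,k)$ and $(j',k')$, put
$$z_s(u)=u(j,k)+u(j',k')-u(j,k')-u(j',k).$$
Let $\hat u$ minimize the Bradley–Terry loss $\sum_s\log(1+e^{-z_s(u)})$ over $\mathcal U$.

**Test statistic:** Take four further independent batches with empirical tables $\hat f^{(1)},\dots,\hat f^{(4)}$. According to the shape, set
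$$
\hat R=\hat f^{(1)}-\frac{\hat f^{(2)}_{12}\hat f^{(3)}_{13}\hat f^{(4)}_{23}}{\prod_{A\in\mathcal P}D^A(\hat a)}
\qquad\text{or}\qquad
\hat R=\hat h^{(1)}\hat h^{(2)}_1-\hat h^{(3)}_{12}\hat h^{(4)}_{13},
$$
where $\hat h^{(l)}=\hat f^{(l)}e^{-\hat u}$. Build $\hat R'$ in the same way from four more batches and the same pilot. The statistic is
$$T=\langle\hat R,\hat R'\rangle.$$
Given the pilot, its mean is $\|R_{\hat a}\|^2$ or $\|R_{\hat u}\|^2$. We take $m=N/18$ and reject $H_0$ when $T$ exceeds a suitable constant multiple of $r_N$.

### 3.2 Upper Bound on Critical Threshold

**Theorem 3.2 (Upper Bound on Critical Threshold).** For every shape and every $N\ge1$,
$$\varepsilon_{\mathsf c}^2\le C\min\{1,r_N\}.$$

The proof, in Appendix B, combines Theorem 3.1 with a variance bound and the following result from Appendix A.3.

**Theorem 3.3 (Error Bounds for the Pilot Fits).** If $f\in\mathcal M_0$, each of the following holds with probability at least $0.9$:
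$$
\Delta(\hat a;f)^2\le\frac{Cn_1}{m},\qquad
\|\hat u-u^*\|^2\le\frac{Cn_2n_3}{m}\Big(1+\frac{n_1}{m}\Big).
$$

The two pilots behave like fits with $n_1$ and $n_2n_3$ parameters. The smaller of these numbers is at most $\sqrt S$, so the pilot error never exceeds the order of $r_N$.

### 3.3 Information-Theoretic Lower Bounds

**Theorem 3.4 (Lower Bound on Critical Threshold).** For every shape and every $N\ge1$,
$$\varepsilon_{\mathsf c}^2\ge c\min\{1,r_N\}.$$

Appendix C contains the proof. Solving $r_N\asymp\epsilon^2$ for $N$ gives the formula in the abstract. For an $n\times n\times2$ table with $N=kn^2$, the threshold is $(nk)^{-1/2}$, which agrees with the complete graph rate of Makur and Singh (2025).

The alternatives in the proof are separated in $L^1$, and $\|\cdot\|_1\le\|\cdot\|$. Hence Theorems 3.2 and 3.4 also hold for separation in total variation.

Our last result, proved in Appendix D, shows that the range assumption changes the exponent.

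**Theorem 3.5 (Unrestricted Dynamic Range).** Let $n_1=n_2=n_3=n$, and remove Assumption 2.2 from $\mathcal M_0$ and $\mathcal M_1(\epsilon)$. For every $\eta>0$ and all sufficiently large $n$, we have $\mathcal R(N,1/64)\ge0.9$ whenever $N\le n^{2-\eta}$.

## 4. Conclusion

Under bounded dynamic range, the squared critical threshold for testing three-factor interaction is of order $\min\{1,r_N\}$ for every three-way table. In the cubic case, testing is possible while all but an $O(n^{-1/2})$ fraction of the observed two-way margins are zero.

Several questions remain. The stratified pilot is a convex program, but the balanced pilot is nonconvex, and we do not claim that it is computable in polynomial time. We have not optimized the dependence on $\kappa$, which Theorem 3.5 shows to be unavoidable. Sharp rates for four or more variables are also left open.

## References

- Acharya, J., Daskalakis, C., and Kamath, G. Optimal testing for properties of distributions. *NeurIPS*, 2015.
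- Bartlett, M. S. Contingency table interactions. *Suppl. J. R. Stat. Soc.*, 1935.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Breslow, N. E. and Day, N. E. *Statistical Methods in Cancer Research*, Vol. I. IARC, 1980.
- Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. Testing conditional independence of discrete distributions. *STOC*, 2018.
- Conlon, D., Fox, J., and Zhao, Y. A relative Szemerédi theorem. *Geom. Funct. Anal.*, 2015.
- Deming, W. E. and Stephan, F. F. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 1940.
- Diaconis, P. and Sturmfels, B. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.
- Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
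- Fienberg, S. E. and Rinaldo, A. Maximum likelihood estimation in log-linear models. *Ann. Statist.*, 2012.
- Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Haberman, S. J. Log-linear models and frequency tables with small expected cell counts. *Ann. Statist.*, 1977.
- Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Kirkwood, J. G. Statistical mechanics of fluid mixtures. *J. Chem. Phys.*, 1935.
- Koehler, K. J. Goodness-of-fit tests for log-linear models in sparse contingency tables. *JASA*, 1986.
- Liang, K.-Y. Extended Mantel–Haenszel estimating procedure for multivariate logistic regression models. *Biometrics*, 1987.
- Liang, K.-Y. and Self, S. G. Tests for homogeneity of odds ratio when the data are sparse. *Biometrika*, 1985.
- Lubotzky, A., Phillips, R., and Sarnak, P. Ramanujan graphs. *Combinatorica*, 1988.
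- Makur, A. and Singh, J. Hypothesis testing for generalized Thurstone models. *ICML*, 2025. arXiv:2512.02912.
- Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- Seshadri, A. and Ugander, J. Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. *EC*, 2019.
- Strassen, V. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 1987.
- Vinciotti, V. and Wit, E. C. Loglinear modelling of huge contingency tables. arXiv:2603.07288, 2026.

## A. Proofs of Theorems 3.1 and 3.3

### A.1 Additional Notation and Preliminaries

Let $\sigma_i$ denote independent uniform signs. Besides symmetrization, we use the following standard facts (see Boucheron et al., 2013).

- **Contraction.** If $\psi_i$ is $L_i$-Lipschitz, then $\mathbb E\sup_{\theta\in\Theta}\sum_i\sigma_i\psi_i(\theta_i)\le\mathbb E\sup_{\theta\in\Theta}\sum_i\sigma_iL_i\theta_i$.
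- **Bounded differences.** If flipping $\sigma_i$ changes $Z$ by at most $2b_i$, then $Z-\mathbb EZ$ is sub-Gaussian with variance proxy $\sum_ib_i^2$.
- **Maximal inequality.** The expected maximum of $M$ centered sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\log M}$.

A *cube* $Q$ is specified by two levels of each coordinate, with repetitions allowed. Let $\partial_Qh$ be the alternating sum of $h$ over its eight corners. This sum vanishes for $h\in V$. For $f$ satisfying Assumption 2.2 and any $g\in\mathcal L$,
$$|\partial_Q\log f|\le C\sum_{x\in Q}|f(x)-g(x)|.\tag{2}$$
Indeed, if all eight differences are at most $1/(2\kappa)$, use $\partial_Q\log g=0$ and the Lipschitz property of the logarithm on $[1/(2\kappa),\infty)$. Otherwise, use $|\partial_Q\log f|\le8\log\kappa$.

### A.2 Proof of Theorem 3.1

**Comparison with $\tau$:** For a uniformly random cube, the eight terms of $\partial_Q\tau$ are uncorrelated. Hence $\operatorname{avg}_Q(\partial_Q\log f)^2=8\|\tau\|^2$. Squaring and averaging (2) gives $\|\tau\|\le C\operatorname{sep}(f)$.

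Conversely, $g=fe^{-\tau}$ takes values in $[c,C]$, has $\log g\in V$, and satisfies $\|f-g\|\le C\|\tau\|$. Its average is within $C\|\tau\|$ of one, so normalizing it gives an element of $\mathcal L$ within $C\|\tau\|$ of $f$. Thus
$$c\|\tau\|\le\operatorname{sep}(f)\le C\|\tau\|.\tag{3}$$

**Lower bounds:** If $\log g\in V$ and $g\ge c$, then
$$\|\tau\|\le\|\log f-\log g\|\le C\|f-g\|.$$
For $R_a$, apply this to $g=\prod_Af_A/D^A(a)$. For $R_u$, put $h=fe^{-u}$ and apply it to $g=e^uh_{12}h_{13}/h_1$, noting that $R_u=(f-g)e^{-u}h_1$. Both lower bounds follow from (3).

**Upper bound for $R_a$:** Put $b^A=f_A/D^A(a)$, $g=b^{12}b^{13}b^{23}$ and $\Delta=\Delta(a;f)$. The functions $b^A$ and $g$ take values in $[c,C]$, and
$$g_A-f_A=b^A\big(D^A(b)-D^A(a)\big).$$
Moreover,
$$D^{12}(b)-D^{12}(a)=\big((b^{13}-a^{13})\,b^{23}\big)_{12}+\big(a^{13}(b^{23}-a^{23})\big)_{12}.$$
For fixed $x_2$, the first term averages $b^{13}-a^{13}$ against a bounded function of $x_3$. Its $L^2$ norm in $x_1$ is therefore at most $C\Delta$. The second term and the other two margins are handled in the same way. Hence $\|g_A-f_A\|\le C\Delta$ for all $A\in\mathcal P$.

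Let $\Pi$ be the orthogonal projection onto $V$. The analysis of variance decomposition gives
$$\|\Pi(f-g)\|^2\le\sum_{A\in\mathcal P}\|f_A-g_A\|^2\le C\Delta^2.$$
Set $\psi=\log f-\log g$, so that $\psi=\Pi\psi+\tau$. Since $f$ and $g$ take values in $[c,C]$,
$$
c\|\psi\|^2\le\langle f-g,\psi\rangle=\langle\Pi(f-g),\psi\rangle+\langle f-g,\tau\rangle\le C(\Delta+\|\tau\|)\|\psi\|.
$$
It follows that $\|R_a\|\le C\|\psi\|\le C(\Delta+\|\tau\|)$.

**Upper bound for $R_u$:** The function $fe^{-\tau-u^*}$ is a function of $x_{12}$ times a function of $x_{13}$, so $\Psi$ vanishes on it. On uniformly bounded functions, $\Psi$ is Lipschitz in $L^2$. Hence $\|R_u\|\le C(\|\tau\|+\|u-u^*\|)$. Now apply (3). ∎

### A.3 Proof of Theorem 3.3

**Part 1: the balanced pilot.** Since $\tau=0$, the table $f$ is the product of the three functions
$$\exp\big((\log f)_{12}\big),\qquad\exp\big((\log f)_{13}-(\log f)_1\big),\qquad\exp(u^*).$$
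They form an element $a^*\in\mathcal A$ with $\Delta(a^*;f)=0$. Let
$$Z=\max_{A\in\mathcal P}\sup_{a\in\mathcal A}\big\|(\hat f_A-f_A)/D^A(a)\big\|_*.$$
Then $\Delta(\hat a;f)\le\Delta(\hat a;\hat f)+Z\le\Delta(a^*;\hat f)+Z\le2Z$. By Markov's inequality, it suffices to prove $\mathbb EZ\le C\sqrt{n_1/m}$.

Fix $A$ and one of the two terms in $\|\cdot\|_*$. Arrange the margin as a $p\times q$ matrix in which the column index is averaged. Its counts $Y_{ij}$ are independent Poisson variables with means $\lambda_{ij}\le\kappa\Lambda/q$, where $\Lambda=m/p$. Put $W=Y-\lambda$. The term in question equals $(\sqrt p/m)\,\mathcal N(W)$, where $\mathcal N$ is the seminorm
$$
\mathcal N(W)=\sup_{a\in\mathcal A,\ \chi\in\{\pm1\}^q}\Big(\sum_i\Big(\sum_j\frac{W_{ij}\chi_j}{D^A(a)_{ij}}\Big)^2\Big)^{1/2}.
$$
We must show that $\mathbb E\mathcal N(W)\le C\sqrt{\Lambda n_1}$.

By symmetrization, we may replace $W_{ij}$ by $\sigma_{ij}W_{ij}$ at the cost of a factor of two. Let $G_i=\sum_jW_{ij}^2$. Call row $i$ *heavy* if $G_i>2\kappa\Lambda$ and *light* otherwise. The triangle inequality lets us treat the two kinds of rows separately.

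*Heavy rows.* We have $\mathbb EG_i\le\kappa\Lambda$ and
$$\operatorname{var}G_i=\sum_j(\lambda_{ij}+2\lambda_{ij}^2)\le C(\Lambda+\Lambda^2/q).$$
On a heavy row, $G_i\le2(G_i-\mathbb EG_i)$. Therefore
$$\mathbb E[G_i^2;\text{heavy}]\le C(\Lambda+\Lambda^2/q),\qquad\mathbb E[G_i;\text{heavy}]\le C(1+\Lambda/q).$$
We claim that $\mathbb E[(\sum_j|W_{ij}|)^2;\text{heavy}]\le C\Lambda$.

- If $\Lambda>q$, use $(\sum_j|W_{ij}|)^2\le qG_i$.
- If $\Lambda\le q$, use $|y-\lambda|\le2(y-\lambda)^2+2\lambda$, which holds for all integers $y\ge0$. It gives $\sum_j|W_{ij}|\le3G_i$ on a heavy row.

This proves the claim. Since $1/D^A(a)\le C$, heavy rows contribute at most $C\sqrt{p\Lambda}$ in expectation.

*Light rows.* Condition on $W$. Fix $\chi\in\{\pm1\}^q$ and a Euclidean unit vector $\varphi\in\mathbb R^p$. Set $w_{ij}=\varphi_i\chi_jW_{ij}$ on light rows and $w_{ij}=0$ elsewhere, so that $\sum w_{ij}^2\le2\kappa\Lambda$. Define
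$$Z_{\varphi,\chi}=\sup_{a\in\mathcal A}\sum_{i,j}\frac{\sigma_{ij}w_{ij}}{D^A(a)_{ij}}.$$

The map $t\mapsto1/t$ is $\kappa^{16}$-Lipschitz on the range of $D^A(a)$. Also, $\kappa^{-8}D^A(a)$ is an average of rank-one matrices whose factors are bounded by one. It therefore lies in the convex hull of the at most $2^{p+q}$ rank-one sign matrices. Contraction and the maximal inequality give
$$\mathbb E_\sigma Z_{\varphi,\chi}\le C\sqrt{\Lambda(p+q)}.$$
By bounded differences, $Z_{\varphi,\chi}-\mathbb E_\sigma Z_{\varphi,\chi}$ has variance proxy $C\Lambda$.

Let $\varphi$ range over a $1/2$-net of the sphere with at most $5^p$ points. The light rows contribute at most $2\max_{\varphi,\chi}Z_{\varphi,\chi}$. By the maximal inequality, this has expectation at most $C\sqrt{\Lambda(p+q)}$. Since $p,q\le n_1$, Part 1 follows.

**Part 2: the stratified pilot.** Put $m'=\min\{m,m^2/n_1\}$. As $\mathcal U$ is bounded, we may assume that $m'$ exceeds a large constant.

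For $Y\sim\mathrm{Poisson}(\lambda)$,
$$\mathbb E\lfloor Y/2\rfloor=\tfrac14(2\lambda-1+e^{-2\lambda})\ge c\min\{\lambda,\lambda^2\}.$$
The Poisson Poincaré inequality $\operatorname{var}F(Y)\le\lambda\,\mathbb E(F(Y+1)-F(Y))^2$ gives $\operatorname{var}\lfloor Y/2\rfloor\le\min\{\lambda,\lambda^2\}$. Each stratum has expected count at least $m/(\kappa n_1)$. By Chebyshev's inequality, the number $M$ of pairs is at least $cm'$ with probability at least $0.95$.

Condition on stratum counts for which this holds. The pairs are then independent, and each has density in $[\kappa^{-4},\kappa^4]$ with respect to the uniform law. If $v$ has zero row and column averages, the uniform average of $z_s(v)^2$ is $4\|v\|^2$. Hence
$$c\|v\|^2\le\mathbb Ez_s(v)^2\le C\|v\|^2.\tag{4}$$

Let $\hat\ell(u)=M^{-1}\sum_s\log(1+e^{-z_s(u)})$ and $\ell=\mathbb E\hat\ell$. Exchanging $k$ and $k'$ negates $z_s$ and multiplies the probability of the pair by $e^{-z_s(u^*)}$. Matching each outcome with its exchanged version shows that
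$$\mathbb E\frac{z_s(v)}{1+e^{z_s(u^*)}}=0\quad\text{for all }v.$$
Thus $\nabla\ell(u^*)=0$. The logistic loss is strongly convex on bounded intervals, so (4) gives $\ell(u)-\ell(u^*)\ge c\|u-u^*\|^2$ on $\mathcal U$.

For $t>0$, let $B_t\ge0$ be the supremum of $(\ell-\hat\ell)(u)-(\ell-\hat\ell)(u^*)$ over $u\in\mathcal U$ with $\|u-u^*\|\le t$. Symmetrization and contraction give
$$
\mathbb EB_t\le\frac2M\,\mathbb E\sup_{\|v\|\le t}\sum_s\sigma_sz_s(v)\le Ct\sqrt{\frac{n_2n_3}{M}}.
$$
Here $v$ ranges over functions with zero row and column averages. The last step expands $v$ in an orthonormal basis and uses Cauchy–Schwarz and (4).

If $\|\hat u-u^*\|>t$, convexity gives a point $u\in\mathcal U$ at distance exactly $t$ from $u^*$ with $\hat\ell(u)\le\hat\ell(u^*)$. Then $B_t\ge ct^2$. By Markov's inequality, this has probability at most $0.05$ when $t^2$ is a large multiple of $n_2n_3/M$. Finally, $1/m'\le(1+n_1/m)/m$. ∎

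## B. Proof of Theorem 3.2

The uniform table belongs to $\mathcal L$, so $\operatorname{sep}(f)\le\kappa$ and $\varepsilon_{\mathsf c}\le\kappa$. We may therefore assume that $r_N$ is below a small constant. In particular, $N$ is large. The nine batches have total size $\mathrm{Poisson}(N/2)$, so they fit within the $N$ observations except with probability at most $0.01$.

Work in the Poisson model and condition on the pilot. Let $R=\mathbb E\hat R$, which is $R_{\hat a}$ or $R_{\hat u}$.

**Bounding variance:** For a centered random function $Z$, let $\nu(Z)$ be the Hilbert–Schmidt norm of its covariance operator:
$$\nu(Z)^2=\operatorname{avg}_{x,x'}\big(\mathbb EZ(x)Z(x')\big)^2.$$
Put $\nu=\nu(\hat R-R)$. Since $\hat R$ and $\hat R'$ are independent,
$$
\mathbb ET=\|R\|^2,\qquad\operatorname{var}T=2\,\mathbb E\langle R,\hat R-R\rangle^2+\nu^2\le2\nu\|R\|^2+\nu^2.\tag{5}
$$

Write each empirical factor of $\hat R$ as its mean plus a noise function $\xi^A(x_A)$. The entries of $\xi^A$ are independent and centered, with variance at most $Cn_A/N$. Different factors use different batches. Thus $\hat R-R$ is a sum of at most eight terms of the form
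$$Z_{\mathcal B}=H_{\mathcal B}\prod_{A\in\mathcal B}\xi^A,$$
where $\mathcal B$ is nonempty and $H_{\mathcal B}$ is deterministic with $|H_{\mathcal B}|\le C$.

Let $U$ be the union of the sets in $\mathcal B$. The covariance of $Z_{\mathcal B}(x)$ and $Z_{\mathcal B}(x')$ vanishes unless $x_U=x'_U$. Hence
$$\nu(Z_{\mathcal B})\le\frac{C}{\sqrt{n_U}}\prod_{A\in\mathcal B}\frac{n_A}{N}.$$
The following cases occur.

| $\mathcal B$ | Bound on $\nu(Z_{\mathcal B})$ |
|---|---|
| a single set | $C\sqrt S/N$ |
| two members of $\mathcal P$, or $\{123,1\}$ | $Cn_1\sqrt S/N^2$ |
| all of $\mathcal P$ | $C(\sqrt S/N)^3$ |

Each bound is at most $Cr_N$, because $\sqrt S/N\le1$. In the positive semidefinite order, the covariance of the sum is at most eight times the sum of the covariances. Therefore $\nu\le Cr_N$ under either hypothesis.

**Bounding risk:** By (5) and Chebyshev's inequality, with probability at least $0.95$,
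$$\big|T-\|R\|^2\big|\le\tfrac12\|R\|^2+25\nu.\tag{6}$$

Balanced shapes have $n_1\le\sqrt S$, and stratified shapes have $n_2n_3\le\sqrt S$. Under $H_0$, Theorems 3.1 and 3.3 therefore give $\|R\|^2\le Cr_N$ with probability at least $0.9$. By (6), there is a constant $C_0$ such that $T\le C_0r_N$ with probability at least $0.85$.

Under $H_1$, Theorem 3.1 gives $\|R\|\ge c\epsilon$ for every value of the pilot. If $\epsilon^2$ is a large enough multiple of $r_N$, then (6) implies $T>C_0r_N$. The test with threshold $C_0r_N$ has risk at most $0.15+0.05+0.02<1/2$. ∎

## C. Proof of Theorem 3.4

Put $m=10N$. A sample of $\mathrm{Poisson}(m)$ size has fewer than $N$ points with probability below $0.01$. It therefore suffices to construct two priors whose Poisson data laws are within $0.1$ in total variation. The first must be supported on $\mathcal M_0$, and the second must give probability at least $0.99$ to $\mathcal M_1(\epsilon)$.

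### C.1 Perturbations That Preserve the Margins

Pairing the levels of each coordinate produces between $S/27$ and $S/8$ disjoint cubes. Let $h_Q$ be the alternating $\pm1$ pattern on cube $Q$, extended by zero. Its two-way margins vanish.

Take $f=1$ under the null. Under the alternative, take $f=1+\eta\sum_Q\sigma_Qh_Q$, which satisfies Assumption 2.2 for small $\eta$. Each of these cubes has $|\partial_Q\log f|\ge8\eta$. Summing (2) over them gives $\|f-g\|_1\ge c\eta$ for every $g\in\mathcal L$.

With $f,f'$ drawn independently from the alternative prior, the chi-squared divergence between the data laws satisfies
$$
1+\chi^2=\mathbb E\,e^{m\langle f-1,f'-1\rangle}\le\cosh(8m\eta^2/S)^{S/8}\le e^{4m^2\eta^4/S}.
$$
Choosing $\eta^2=c\min\{1,\sqrt S/N\}$ proves $\varepsilon_{\mathsf c}^2\ge c\min\{1,\sqrt S/N\}$. This establishes the theorem when $n_1\le m$ or when $n_1$ is bounded by a constant.

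### C.2 Many Sparse Strata

Now suppose that $n_1$ is large and $\rho=m/n_1<1$. It remains to prove $\varepsilon_{\mathsf c}^2\ge c\min\{1,n_1\sqrt S/N^2\}$.

**Construction:** Fix $\delta\in(0,1/8]$ with $1-3\delta\ge1/\kappa$. For $\gamma\in[0,1/10]$, draw the following three objects independently of each other and across strata.

1. A pair $(\alpha,\beta)\in\{0,1\}^2$ with uniform marginals and $\mathbb P(\alpha=\beta=1)=1/(4(1-\gamma))$.
2. A multiplier $\zeta=1-\gamma\pm\sqrt{\gamma(1-\gamma)}$, with a uniform sign.
3. Vectors $x\in\mathbb R^{n_2}$ and $y\in\mathbb R^{n_3}$, drawn independently. Each has the form $(z,-z)$ for a uniform sign vector $z$, with a zero appended if the length is odd.

Note that $\mathbb E\zeta=\mathbb E\zeta^2=1-\gamma$ and $\mathbb E(\zeta-1)^2=\gamma$. On the stratum, set
$$f(j,k)=1+\delta\alpha x_j+\delta\beta y_k+\delta^2\alpha\beta\zeta\,x_jy_k.$$
Every stratum has average one, and $|f-1|\le3\delta$, so Assumption 2.2 holds. When $\gamma=0$, every stratum is a product, and the table belongs to $\mathcal M_0$. The alternative prior uses some $\gamma>0$.

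**Bounding separation:** Call a stratum *active* if $\alpha=\beta=1$. With probability at least $0.99$, the fraction of active strata lies in $[1/8,1/2]$. Inactive strata are products, so all their log odds ratios vanish.

In an active stratum, choose levels with $x_j=y_k=1$ and $x_{j'}=y_{k'}=-1$. These make up at least $1/81$ of all choices, and they satisfy
$$|f(j,k)f(j',k')-f(j,k')f(j',k)|=4\delta^2|\zeta-1|\ge2\delta^2\sqrt\gamma.$$
Pairing an active stratum with an inactive one shows that a constant fraction of all cubes have $|\partial_Q\log f|\ge c\sqrt\gamma$. Averaging (2) gives $\|f-g\|_1\ge c\sqrt\gamma$ for every $g\in\mathcal L$.

**Bounding divergence:** Each stratum independently receives $\mathrm{Poisson}(\rho)$ observations. Given $t$ observations, their density is $P_{\gamma,t}=\mathbb E_\gamma f^{\otimes t}$, and $P_{0,t}\ge2^{-t}$. The chi-squared divergence for one stratum thus satisfies
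$$\chi^2\le e^{-\rho}\sum_{t\ge0}\frac{(2\rho)^t}{t!}\|P_{\gamma,t}-P_{0,t}\|^2.$$

For two independent draws, put $X=\langle x,x'\rangle$ and $Y=\langle y,y'\rangle$. Then
$$\langle f,f'\rangle=1+\delta^2\alpha\alpha'X+\delta^2\beta\beta'Y+\delta^4\alpha\beta\zeta\,\alpha'\beta'\zeta'XY.$$
Let $d_{pqs}=(\mathbb E_\gamma-\mathbb E_0)\big[(\delta\alpha)^p(\delta\beta)^q(\delta^2\alpha\beta\zeta)^s\big]$. Expanding $e^{2\rho\langle f,f'\rangle}$ gives
$$
\chi^2\le e^{\rho}\sum_{p,q,s\ge0}\frac{(2\rho)^{p+q+s}}{p!\,q!\,s!}\,d_{pqs}^2\ \mathbb EX^{p+s}\,\mathbb EY^{q+s}.\tag{7}
$$

By construction, $d_{pqs}=0$ if $s\in\{1,2\}$, or if $s=0$ and $pq=0$. By symmetry of $X$ and $Y$, a term also vanishes unless $p+s$ and $q+s$ are even. Every remaining term therefore has
$$p+q+s\ge4,\qquad p+s\ge2,\qquad q+s\ge2.$$
Since $|X|,|Y|\le1$, these terms satisfy $\mathbb EX^{p+s}\le\mathbb EX^2\le2/n_2$ and $\mathbb EY^{q+s}\le2/n_3$.

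Taylor's theorem on $[0,2]$ gives $|\mathbb E\zeta^s-(1-\gamma)|\le8^s\gamma$. As $\delta\le1/8$, it follows that $|d_{pqs}|\le\gamma$. Hence (7) is at most $C\rho^4\gamma^2/(n_2n_3)$.

Kullback–Leibler divergence is at most chi-squared divergence and adds over strata. Its total is therefore at most
$$\frac{Cn_1\rho^4\gamma^2}{n_2n_3}=\frac{Cm^4\gamma^2}{n_1^2S}.$$
Take $\gamma=c\min\{1,n_1\sqrt S/N^2\}$ and apply Pinsker's inequality. ∎

## D. Proof of Theorem 3.5

Error probabilities are continuous in the table, so the null prior may be supported on the closure of $\mathcal L$. We describe tables up to normalization. Fix an integer $L$ with $2L/(L+1)>2-\eta$.

**Tables from orientations:** Let $J$ be an oriented bipartite graph between rows and columns. Put $s_{ij}=1$ if the edge $ij$ points from row $i$ to column $j$, and $s_{ij}=-1$ if it points the other way. Define
$$\omega_J(i,j,y)=\mathbf 1\{ij\in J\}\,(2+s_{ij}y),\qquad y\in\{\pm1\}.$$
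Suppose $J$ has a height function $w$ that drops by one along every directed edge. Then $s_{ij}=w_i-w_j$, so $\omega_J=\mathbf 1\{ij\in J\}\,3^{(1+yw_i-yw_j)/2}$ is a product of nonnegative two-variable factors.

By Lubotzky et al. (1988), there is a $6$-regular bipartite graph $F$ with girth greater than $L$ and second largest adjacency eigenvalue at most $2\sqrt5$. Let it have $v$ vertices and $E=3v$ edges. Give it an Eulerian orientation.

We claim that
$$\sum_{i,j,y}|\omega_F-g|\ge E/8\tag{8}$$
for every positive array $g$ without three-factor interaction. Such an array satisfies $\log(g(i,j,1)/g(i,j,-1))=w_i-w_j$ for some vertex weights $w$. Let $U$ be a half of the vertices with the smallest weights. By the eigenvalue bound, at least $(6-2\sqrt5)v/4$ edges cross the cut defined by $U$.

The orientation is Eulerian, so exactly half of the crossing edges leave $U$. This is at least $E/16$ edges. On each of them, $g(i,j,s_{ij})\le g(i,j,-s_{ij})$, whereas $\omega_F$ takes the values $3$ and $1$ on these two cells. Each such edge contributes at least $2$, which proves (8).

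**Matching small samples:** For an integer $t\ge L$, let $F_t$ have vertices $(b,z)$, where $b$ is a vertex of $F$ and $z\in[t]$. Each edge $b\to b'$ of $F$ gives edges $(b,z)\to(b',z-1)$ for $2\le z\le t$. The coordinate $z$ is a height function on $F_t$.

Let $J_0=F_{2L}$, and let $J_1$ be the disjoint union of $F_L$ and $L$ copies of $F$. Both have $k=Lv$ vertices on each side.

A *pattern* $P$ is a bipartite multigraph without isolated vertices and with at most $L$ edges, each labelled by some $y\in\{\pm1\}$. Let $\hom(P,J)$ be the sum, over side-preserving maps of its vertices into $J$, of the product of $\omega_J$ over its edges.

If $P$ is connected, any map into $F$ with nonzero weight has a tree as its image, by the girth condition. This tree has a height function whose maximum and minimum differ by some $d\le L$. The map thus has exactly $t-d$ lifts to $F_t$, all of the same weight. Every map into $F_t$ with nonzero weight is such a lift. Consequently,
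$$\hom(P,J_0)=\hom(P,F_L)+L\hom(P,F)=\hom(P,J_1).$$

Taking products over components extends the equality to all patterns. Möbius inversion over identifications of vertices extends it to sums over injective maps. In particular, $\omega_{J_0}$ and $\omega_{J_1}$ have the same total mass. After uniformly random relabelling of rows and columns, any $L$ or fewer observations from them have the same law.

**Packing:** Let $h=\lfloor n/k\rfloor$, and divide $hk$ levels of each coordinate into $h$ groups of size $k$. Use the $M=h(h-1)/2$ blocks whose group indices satisfy $z_1+z_2=z_3$. Under hypothesis $l\in\{0,1\}$, place an independently relabelled copy of $\omega_{J_l}$ in each of these blocks, using two levels of its third coordinate. Set all other cells to zero.

For $l=0$, this table lies in the closure of $\mathcal L$. Any two group indices determine at most one used block, so the two-variable factors of the blocks can be assembled into three global nonnegative factors. Multiply their product by $\exp(-\theta(z_1+z_2-z_3)^2)$, which has no three-factor interaction, and let $\theta\to\infty$.

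For $l=1$, each block has mass at most $8LE$ and contains $L$ copies of $F$. By (8), the normalized table is at $L^1$ distance at least $1/64$ from $\mathcal L$. It therefore belongs to $\mathcal M_1(1/64)$.

Under both priors, the block labels of the observations are independent and uniform. Given these labels, the two data laws agree unless some block receives more than $L$ observations. That event has probability at most $N^{L+1}/M^L$. Since $M$ is of order $n^2$ for fixed $L$, this tends to zero when $N\le n^{2-\eta}$. ∎
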